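# Bayesian neural network unit priors and exact Weibull-like tails

Claude

*Autonomous unpublished manuscript*

## Abstract

The prior of a hidden unit in a finite Bayesian neural network gets heavier-tailed with depth. For non-Gaussian weights, this effect has been described by a tail parameter, which determines the logarithm of the tail probability up to an unspecified slowly-varying factor. We determine the tail probability itself, up to a factor $1+o(1)$. The result covers ReLU networks of any depth and widths whose weights are symmetric with tails equivalent to $ct^\gamma e^{-bt^\beta}$, the parameters being arbitrary in each layer. Hidden layers fall into three regimes, in which the width enters the constant, the polynomial or logarithmic factor, or the exponential rate of the tail. Under much weaker assumptions on weights and activations, we also identify the slowly-varying factor.

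## 1. Introduction

A prior for a neural network is specified on the weights, but it acts through the distribution it induces on the units. For infinitely wide layers with Gaussian weights this distribution is Gaussian (Neal, 1996). Finite networks behave differently, and the difference is most visible in the tails.

Vladimirova et al. (2019) showed that Gaussian weights induce sub-Weibull units, with a parameter that grows with depth. Zavatone-Veth and Pehlevan (2021) and Noci et al. (2021) then computed the unit priors of linear and ReLU networks in terms of Meijer G-functions. These formulas are exact, but they require Gaussian weights, whereas other priors are of practical interest (Fortuin et al., 2021).

General weights were treated by Vladimirova, Arbel and Girard (2021). A variable $X$ is *Weibull-tail* with parameter $\beta$ if
$$\mathbb P(X>t)=e^{-t^\beta l(t)}\tag{1}$$
with $l$ slowly varying. It is *generalized Weibull-tail* (GWT) if each of its two tails lies between two functions of this form. Their main theorem concerns ReLU networks with independent symmetric GWT weights of parameter $\beta_\ell$ in layer $\ell$. It states that the pre-activations of layer $L$ are GWT with $1/\beta=1/\beta_1+\dots+1/\beta_L$. The function $l$ is left undetermined, and with it all dependence on the widths and the input. This paper removes that indeterminacy.

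**Contributions.**

- We give a way to pass between exact tail asymptotics and exact moment asymptotics for *Weibull-like* variables (Section 2).
- We prove that Weibull-tail weights induce Weibull-tail units, and we compute $l$ up to asymptotic equivalence (Theorem 3.1). Symmetry is not needed, and ReLU-like activations are allowed. The theorem of Vladimirova, Arbel and Girard is a corollary.
- Our main result is an asymptotic equivalent of the tail probability of a unit, for all Weibull-like parameters, depths, widths and nonzero inputs (Theorem 3.2). All exponents are explicit. The leading constant is in closed form, except in some boundary cases, where we prove that it exists and is positive.

Related work is discussed in Sections 4 and 5. All proofs are in the appendices.

## 2. Weibull-like random variables

Tails of the form $ct^\gamma e^{-bt^\beta}$ are classical in applied probability (Arendarczyk and Dębicki, 2011; Asmussen et al., 2017). We parametrize them so that moments take a simple form. We also allow a logarithmic factor, because networks can create one.

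**Definition 2.1 (Weibull-like).** Let $\theta,A>0$, $\delta\in\mathbb R$ and $m\in\{0,1,\dots\}$. We write $X\in \mathrm{WL}(\theta,\delta,A,m)$ if $X$ is symmetric and
$$\mathbb P(X>u^\theta)\sim\frac{A}{\sqrt{8\pi\theta}}\,u^{\delta-1/2}(\log u)^m e^{-\theta u},\qquad u\to\infty.\tag{2}$$
We omit $m$ when it is zero.

**Remark 2.1.** Let $X$ be symmetric with $\mathbb P(X>t)\sim ct^\gamma e^{-bt^\beta}$, and put $\theta=1/\beta$ and $\sigma=(\theta/b)^\theta$. Then $X/\sigma\in\mathrm{WL}(\theta,\gamma\theta+\frac12,c\sigma^\gamma\sqrt{8\pi\theta})$. The standard Gaussian law is $\mathrm{WL}(\frac12,0,\sqrt2)$ and the standard Laplace law is $\mathrm{WL}(1,\frac12,\sqrt{2\pi})$. Generalized Gaussian laws have $\delta=\theta-\frac12$, and symmetric Weibull laws have $\delta=\frac12$.

Throughout, $n$ is an **even** integer tending to infinity.

**Lemma 2.1 (From tails to moments).** If $X\in\mathrm{WL}(\theta,\delta,A)$, then $\mathbb EX^n\sim An^\delta(n/e)^{\theta n}$.

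The converse needs some regularity, which one layer of smooth weights provides.

**Theorem 2.1 (From moments to tails).** Let $w\in\mathbb R^H$ have iid coordinates with density $f(|t|)e^{-\theta|t|^{1/\theta}}$. Assume that $f$ is continuous and positive on $[0,\infty)$, and equivalent at infinity to a multiple of a power. Let $h\in\mathbb R^H$ be independent of $w$, and let $X=\langle w,h\rangle$. If
$$\mathbb EX^n\sim A_*n^\kappa(\log n)^m(n/e)^{\Theta n}$$
with $A_*,\Theta>0$, then $X\in\mathrm{WL}(\Theta,\kappa,A_*,m)$.

The next statement describes a unit of the first layer. It is a moment version of classical results on sums (Balkema, Klüppelberg and Resnick, 1993; Asmussen et al., 2017). Put $B_1\equiv1$ and, for $r\ge2$ and $\eta>-\frac12$,
$$B_r(\eta)=(8\pi)^{-(r-1)/2}\,\frac{\Gamma(\eta+\frac12)^r}{\Gamma(r(\eta+\frac12))}.$$

**Proposition 2.1 (Sum of Weibull-like variables).** Let $W,W_1,W_2,\dots$ be iid $\mathrm{WL}(\theta,\delta,A)$. Let $\mathbf x\neq0$ have $d$ nonzero coordinates, $r$ of them of maximal modulus. Define $q\in(1,\infty]$ by $1/q=(1-\theta)_+$, and let $Y=\sum_i x_iW_i/\Vert\mathbf x\Vert_q$. Then
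$$\mathbb EY^n\sim A_1n^{\delta_1}(\log n)^{m_1}(n/e)^{\theta n}$$
with the following parameters, where $\Pi=\prod_{i:\,|x_i|<\Vert\mathbf x\Vert_\infty}\mathbb Ee^{x_iW/\Vert\mathbf x\Vert_\infty}$.

| Case | $\delta_1$ | $m_1$ | $A_1$ |
|---|---|---|---|
| $\theta<1$ | $d\delta$ | $0$ | $A^d(4(1-\theta))^{-(d-1)/2}\prod_{x_i\ne0}(\lvert x_i\rvert/\Vert\mathbf x\Vert_q)^{q\delta}$ |
| $\theta>1$ | $\delta$ | $0$ | $rA$ |
| $\theta=1,\ \delta>-\frac12$ | $r\delta+\frac{r-1}2$ | $0$ | $\Pi A^rB_r(\delta)$ |
| $\theta=1,\ \delta=-\frac12$ | $\delta$ | $r-1$ | $\Pi rA^r(8\pi)^{-(r-1)/2}$ |
| $\theta=1,\ \delta<-\frac12$ | $\delta$ | $0$ | $\Pi rA(\mathbb Ee^W)^{r-1}$ |

## 3. Priors induced on hidden units

Fix an input $h^{(0)}=\mathbf x\in\mathbb R^{H_0}\setminus\{0\}$ and widths $H_1,H_2,\dots$. The pre-activations and post-activations are
$$g_j^{(\ell)}=\sum_{i=1}^{H_{\ell-1}}w_{ij}^{(\ell)}h_i^{(\ell-1)},\qquad h_j^{(\ell)}=\phi(g_j^{(\ell)}),$$
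and all weights are independent. We study one unit $g=g_1^{(L)}$, so we may take $H_L=1$. The weights of layer $\ell$ have tail parameter $\beta_\ell$. Set
$$\theta_\ell=\frac1{\beta_\ell},\qquad \Theta=\sum_{\ell=1}^L\theta_\ell,\qquad \tau_\ell=1-\theta_\ell,\qquad \Delta_\ell=1-\theta_\ell-\theta_{\ell+1}.$$

**Definition 3.1 (Regimes).** A layer $\ell\in\{1,\dots,L-1\}$ is *sparse* if $\Delta_\ell<0$, *critical* if $\Delta_\ell=0$, and *dense* if $\Delta_\ell>0$. The *gain* of the network is
$$M=\Vert\mathbf x\Vert_q\prod_{\ell\text{ dense}}H_\ell^{\Delta_\ell},\qquad 1/q=(1-\theta_1)_+.$$

We first identify the slowly-varying function. The exponent $t^\beta l(t)$ in (1) is always equivalent to an increasing bijection of $[0,\infty)$ (Bingham et al., 1989), so we work with such functions.

**Theorem 3.1 (Hidden units are Weibull-tail).** Let $\phi$ be measurable and locally bounded, with $\phi(z)/z\to1$ as $z\to+\infty$ and $\limsup_{z\to-\infty}|\phi(z)/z|\le1$. Let $R_\ell$ be an increasing bijection of $[0,\infty)$, regularly varying with index $\beta_\ell$. Define $R$, which is regularly varying with index $1/\Theta$, by
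$$R^{-1}(u)=M\prod_{\ell=1}^LR_\ell^{-1}(\theta_\ell u/\Theta).$$

1. If $\mathbb P(|w_{ij}^{(\ell)}|>t)\le e^{-(1+o(1))R_\ell(t)}$ for all weights, then $\mathbb P(|g|>t)\le e^{-(1+o(1))R(t)}$.
2. If $\mathbb P(\pm w_{ij}^{(\ell)}>t)\ge e^{-(1+o(1))R_\ell(t)}$ for all weights and both signs, then $\mathbb P(\pm g>t)\ge e^{-(1+o(1))R(t)}$.

When both hypotheses hold, $-\log\mathbb P(\pm g>t)\sim R(t)$.

The theorem applies to ReLU, leaky ReLU, ELU, GELU and softplus. For instance, if $R_\ell(t)=t^\beta$ in all layers, then $R(t)=L(t/M)^{\beta/L}$ with $M=\Vert\mathbf x\Vert_q(H_1\cdots H_{L-1})^{(1-2/\beta)_+}$.

The exact tail is governed by a finite optimization problem. A *profile* is an integer vector $N=(N_0,\dots,N_L)$ with $N_0=N_L=1$ and
$$N_\ell=1\ \text{ (sparse)},\qquad 1\le N_\ell\le H_\ell\ \text{ (critical)},\qquad N_\ell=H_\ell\ \text{ (dense)}.$$
The *full* profile has $N_\ell=H_\ell$ in all critical layers. Write $N\preceq N'$ if $N_\ell\le N'_\ell$ for odd $\ell$ and $N_\ell\ge N'_\ell$ for even $\ell$. Given $\delta_1,\dots,\delta_L$, put
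$$F(N)=\sum_{\ell=1}^L\delta_\ell N_{\ell-1}N_\ell+\frac12\sum_{\ell\text{ critical}}(N_\ell-1),\qquad\kappa=\max_NF(N).$$
Let $m+1$ be the largest size of a set of maximizers of $F$ that is totally ordered by $\preceq$.

**Theorem 3.2 (Hidden units are Weibull-like).** Let $\phi(z)=\max(z,0)+\alpha\min(z,0)$ with $|\alpha|\le1$. Let the weights be identically distributed within each layer, with law $\mathrm{WL}(\theta_1,\delta,A)$ in layer $1$ and $\mathrm{WL}(\theta_\ell,\delta_\ell,A_\ell)$ in layer $\ell\ge2$. Assume that the law in layer $L$ has no atoms. Take $(\delta_1,A_1,m_1)$ from Proposition 2.1. Then there is $A_*\in(0,\infty)$ such that, as $t\to\infty$,
$$\boxed{\ \mathbb P(g>t)\sim\frac{A_*}{\sqrt{8\pi\Theta}}\;u^{\kappa-1/2}(\log u)^{m+m_1}e^{-\Theta u},\qquad u=(t/M)^{1/\Theta}.\ }\tag{3}$$
If the full profile $N$ is the only maximizer of $F$, then $m=0$ and
$$A_*=\prod_{\ell=1}^LA_\ell^{N_{\ell-1}N_\ell}(4\tau_\ell)^{-(N_{\ell-1}-1)(N_\ell-1)/2}\ \prod_{\ell=1}^{L-1}\chi^{N_\ell}\Lambda_\ell.\tag{4}$$
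Here a power with exponent zero equals $1$, and $\chi=\frac12$ if $|\alpha|<1$, while $\chi=1$ if $|\alpha|=1$. With $\eta_\ell=\delta_\ell N_{\ell-1}+\delta_{\ell+1}N_{\ell+1}$,
$$\Lambda_\ell=\begin{cases}H_\ell&\text{(sparse)},\\ B_{H_\ell}(\eta_\ell)&\text{(critical)},\\ H_\ell^{-H_\ell\eta_\ell}(4\Delta_\ell)^{-(H_\ell-1)/2}&\text{(dense)}.\end{cases}$$

**Remark 3.1.** Multiplying the weights of layer $\ell$ by $\sigma_\ell>0$ multiplies $M$ by $\sigma_\ell$ in (3). The theorem therefore covers all the tails of Remark 2.1. Formula (4) applies whenever there is no critical layer. It also applies when $\delta_\ell,\delta_{\ell+1}\ge0$ for each critical $\ell$, because $F$ is then strictly increasing in each critical $N_\ell$. This includes symmetric Weibull weights with arbitrary $\beta_1,\dots,\beta_L$.

We illustrate the theorem on ReLU networks.

*Sparse layers.* If all layers are sparse, for example if all $\beta_\ell<2$, the tail is equivalent to $H_1\cdots H_{L-1}$ times that of the network with one unit per hidden layer. For standard Laplace weights and an input with a single coordinate $i^*$ of largest modulus,
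$$\mathbb P(g>t)\sim\frac{H_1\cdots H_{L-1}}{2^L\sqrt L}\prod_{i\ne i^*}\Big(1-\frac{x_i^2}{x_{i^*}^2}\Big)^{-1}(2\pi u)^{(L-1)/2}e^{-Lu},\qquad u=\Big(\frac t{|x_{i^*}|}\Big)^{1/L}.$$

*Dense layers.* For generalized Gaussian weights with a common $\beta>2$, the widths enter the exponential rate through $M$. The power is $\kappa=(\frac1\beta-\frac12)(dH_1+H_1H_2+\dots+H_{L-1}H_L)$.

*Critical layers.* Take $L=2$, with weight densities proportional to $e^{-|w|^{\beta_\ell}/\beta_\ell}$ for $\beta_1=4$ and $\beta_2=\frac43$. Then $F(N)=(3-d)N_1/4-\frac12$. The maximizer is $N_1=H_1$ for $d\le2$ and $N_1=1$ for $d\ge4$. For $d=3$ all profiles tie, and
$$\mathbb P(g>t)\sim c\,t^{-1}(\log t)^{H_1-1}e^{-t/\Vert\mathbf x\Vert_{4/3}}.$$
So the logarithm in (3) is needed even for standard priors.

## 4. Comparison with other characterizations

### 4.1 Weibull-like vs generalized Weibull-tail

Suppose the weights are GWT. Maxima and minima of finitely many slowly-varying functions vary slowly, so each half of Theorem 3.1 applies with its own choice of the $R_\ell$. Hence $g$ is GWT with parameter $1/\Theta$. This recovers the theorem of Vladimirova, Arbel and Girard (2021), without symmetry and for more activations.

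Their theorem gives an equivalent of $\log(-\log\mathbb P(g>t))$. Theorem 3.1 gives one of $\log\mathbb P(g>t)$, and Theorem 3.2 gives one of $\mathbb P(g>t)$. Each step assumes the corresponding precision on the weights, which is already necessary when $g$ is a single weight.

With one unit per layer, the problem reduces to products of independent variables. These were studied by Arendarczyk and Dębicki (2011) and by Dębicki, Farkas and Hashorva (2013).

### 4.2 Meijer G-functions

For standard Gaussian weights all layers are critical. For ReLU, Theorem 3.2 gives
$$\kappa=\sum_{\ell<L}\frac{H_\ell-1}2,\qquad A_*=2^{1-L/2}\prod_{\ell<L}\frac{\sqrt\pi\,8^{-(H_\ell-1)/2}}{\Gamma(H_\ell/2)}.$$
This agrees with the exact moments of Zavatone-Veth and Pehlevan (2021). The Gaussian case is implicit in their work and in Noci et al. (2021), and we do not claim it as new. Their method uses rotation invariance to reduce each layer to its norm, which is not possible for other iid weights.

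### 4.3 Laplace method and moment methods

Tails of homogeneous functions of random vectors can be studied by the Laplace method; see Barbe (2003), Hashorva, Korshunov and Piterbarg (2015), and Ievlev (2026) for stratified sets of minimizers. That approach starts from a density and a local description of the minimizers, and it could be used for particular smooth priors. Theorem 3.2 assumes only tail equivalents and resolves the degeneracies of every architecture. We know of no earlier result of this scope. The large deviation principles of Macci et al. (2026) concern Gaussian networks whose width tends to infinity, which is a different regime.

Our proofs borrow four ideas:

- Expanding moments of ReLU networks over paths is as in Hanin and Nica (2020).
- The layerwise Hölder bound behind $M$ is of the type used by Neyshabur, Tomioka and Srebro (2015).
- Deducing tails from a local limit theorem for a tilted law is a classical Tauberian device (Feigin and Yashchin, 1983).
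- The level-set representation used for critical layers is that of the Lovász extension of a set function.

## 5. Future applications

**Choice of priors and initialization.** Under the usual scaling $\sigma_{\ell+1}\propto H_\ell^{-1/2}$, the scale of the far tail is proportional to $H_\ell^{(\Delta_\ell)_+-1/2}$. With a common $\beta$, widening a layer thus reduces this scale when $\beta<4$ and increases it when $\beta>4$. This does not contradict the Gaussian limit, in which the width tends to infinity first. Such information could refine initialization schemes built on tail parameters (Wolinski and Arbel, 2022).

**Uniformity and dependence.** Our results hold for a fixed architecture and one input. They do not say how large $t$ must be for (3) to be accurate. Estimates uniform in the widths, and exact asymptotics with biases or correlated weights, are not addressed here.

## 6. Conclusion

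Weibull-tail weights induce Weibull-tail units with an explicit rate. Weibull-like weights induce Weibull-like units with explicit exponents. The sign of $1-1/\beta_\ell-1/\beta_{\ell+1}$ decides how the width of layer $\ell$ affects the tail.

## Appendix A. Entropy and lattice sums

The constants $c,C>0$ may change from line to line. They never depend on $n$ or on summation variables.

Write $k!=(k/e)^ks(k)$ with $s(0)=1$. Then $1\le s(k)\asymp\sqrt{1+k}$ and $s(k)\sim\sqrt{2\pi k}$. Let $\mathcal A_n^H$ be the set of vectors of $H$ nonnegative even integers with sum $n$. For an array $a$ with sum $n$, put
$$S(a)=\sum_ia_i\log\frac n{a_i},\qquad k(a)=n-\max_ia_i,\qquad\text{so that}\qquad\prod_i(a_i/e)^{a_i}=(n/e)^ne^{-S(a)}.\tag{5}$$
Let $D(k,\nu)=k\log(k/\nu)-k+\nu$, with $D(0,\nu)=\nu$ and $D(k,0)=\infty$ for $k>0$. The inequality $\log y\ge1-1/y$ at $y=\sqrt{k/\nu}$ gives
$$D(k,\nu)\ge(\sqrt k-\sqrt\nu)^2.\tag{6}$$

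**Lemma A.1.**

(i) For all $c,C>0$, $\ \sum_{a\in\mathcal A_n^H,\ k(a)>0}(1+k(a))^Ce^{-cS(a)}\to0$.

(ii) For $\tau>0$ and a probability vector $p$ with positive entries,
$$\sum_{a\in\mathcal A_n^H}\frac{s(n)}{\prod_is(a_i)}\,e^{-\tau\sum_iD(a_i,np_i)}\to(4\tau)^{-(H-1)/2}.$$
The terms with $\Vert a-np\Vert_\infty>n^{2/3}$ contribute $O(e^{-cn^{1/3}})$.

*Proof.* (i) At most $H(1+k)^H$ vectors have $k(a)=k$. All their coordinates but a largest one are at most $\min(k,n/2)$. Hence $S(a)\ge k\max(\log2,\log(n/k))$, and dominated convergence in $k$ applies.

(ii) By (6), $D(a_i,np_i)\ge(a_i-np_i)^2/(4n)$. This proves the last claim. It also dominates the remaining terms, which form a Riemann sum for a Gaussian integral in the $H-1$ variables $(a_i-np_i)/\sqrt n$, $i<H$. With $\tau=1$ and all integer vectors allowed, the sum is the total mass of a multinomial law, which is $1$. Restoring $\tau$ and the parity constraint multiplies the limit by $\tau^{-1/2}/2$ per variable. ∎

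Let $\mu$ be a positive function on the nonnegative even integers, with $\mu(0)=1$ and $\mu(k)\sim Ak^\delta(\log k)^m$. Let $\tau\in\mathbb R$. For $a\in\mathcal A_n^H$ and $b\in\mathcal A_n^{H'}$, define
$$Q(a,b)=\frac{\prod_is(a_i)\prod_js(b_j)}{s(n)}\sum_Te^{-\tau I(T)}\prod_{i,j}\frac{\mu(T_{ij})}{s(T_{ij})}.\tag{7}$$
The sum runs over tables of nonnegative even integers with row sums $a$ and column sums $b$, and
$$I(T)=S(a)+S(b)-S(T)=\sum_{i,j}D(T_{ij},\nu_{ij}),\qquad\nu_{ij}=a_ib_j/n.$$
The quantity $Q(a,b)$ is positive. It is unchanged by permuting the coordinates of $a$ or $b$, or by deleting zero coordinates. It equals $\mu(n)$ when $k(a)=k(b)=0$.

**Lemma A.2.** If $\tau\le0$, then
$$Q(a,b)\le C\mu(n)(1+k(a))^C(1+k(b))^Ce^{|\tau|(S(a)+S(b))/2}.$$

*Proof.* Let $a_1,b_1$ be largest coordinates, and let $k=k(a)+k(b)$. The entries other than $T_{11}$ sum to at most $k$. So there are at most $(1+k)^{HH'}$ tables, and $1\le(1+n)/(1+T_{11})\le1+k$. The factors involving $s$ and $\mu$ in each term therefore have product at most $C\mu(n)(1+k)^C$. Finally $S(T)\ge\max(S(a),S(b))$, so $I(T)\le(S(a)+S(b))/2$. ∎

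Call a sequence of pairs $(a,b)$ with $n\to\infty$ *convergent* if all of $a_i$, $b_j$, $a_i/n$, $b_j/n$ and $\nu_{ij}$ converge in $[0,\infty]$.

**Lemma A.3.** Let $\tau>0$ and $m=0$, and put $\psi(a,b)=Q(a,b)\prod_{i,j}(1+\nu_{ij})^{-\delta}$.

(i) Along a convergent sequence, $\psi$ has a limit in $(0,\infty)$, which depends only on the limits of the quantities above.

(ii) If all $\nu_{ij}\to\infty$, this limit is $A^{HH'}(4\tau)^{-(H-1)(H'-1)/2}$.

(iii) $c\le\psi\le C$ for all $n,a,b$.

*Proof.* Relabel so that $a_1/n$ and $b_1/n$ have positive limits. Call a cell *inner* if $i,j\ge2$, and *outer* otherwise. Even values of the inner entries determine the outer entries, which are even but possibly negative. Put
$$G(k,\nu)=\frac{\mu(k)}{s(k)}(1+\nu)^{1/2-\delta}e^{-\tau D(k,\nu)}$$
for $k\ge0$, and $G=0$ for $k<0$. Then
$$\psi=\frac{\prod_is(a_i)\prod_js(b_j)}{s(n)\prod_{\rm outer}\sqrt{1+\nu_{ij}}}\ \sum_{\text{inner entries}}\ \prod_{\rm inner}\frac1{\sqrt{1+\nu_{ij}}}\prod_{i,j}G(T_{ij},\nu_{ij}).\tag{8}$$
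The prefactor has a limit in $(0,\infty)$. To see this, pair $s(a_i)$ with cell $(i,1)$ and $s(b_j)$ with cell $(1,j)$ for $i,j\ge2$, and pair $s(a_1)s(b_1)/s(n)$ with cell $(1,1)$.

Let $\xi=(k-\nu)/\sqrt{1+\nu}$ and $y=|\sqrt k-\sqrt\nu|$. Then $|\xi|\le y^2+2y\le2y^2+1$. Moreover, $(1+k)/(1+\nu)$ and its inverse are at most $2(1+y^2)$. By (6),
$$G(k,\nu)\le C(1+y^2)^Ce^{-\tau y^2}\le Ce^{-\tau|\xi|/4}.\tag{9}$$
If $\nu\to\infty$ and $\xi\to\xi^*$, then $G\to A(2\pi)^{-1/2}e^{-\tau(\xi^*)^2/2}$. For fixed $k$, the function $G(k,\cdot)$ is continuous on $[0,\infty)$.

Call a cell *large* if $\nu_{ij}\to\infty$, and *small* otherwise. Let $\xi_{ij}$ be the value of $\xi$ at $(T_{ij},\nu_{ij})$. Fix the entries of the small inner cells, and let $\xi_{ij}$ converge in the large inner cells. We check that every outer factor $G$ then converges.

- If $(i,1)$ is small, then $a_i$ is eventually constant and the whole row is small. So $T_{i1}$ is eventually constant.
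- If $(i,1)$ is large and $i\ge2$, then $\xi_{i1}=-\sum_{j\ge2}\xi_{ij}\sqrt{(1+\nu_{ij})/(1+\nu_{i1})}$. The coefficients tend to $\lim\sqrt{b_j/b_1}$.
- The cells $(1,j)$ are handled in the same way.
- Finally $\xi_{11}=\sum_{\rm inner}\xi_{ij}\sqrt{(1+\nu_{ij})/(1+\nu_{11})}$, again with convergent coefficients.

The sum in (8) is thus a series in the small inner entries, and a Riemann sum of mesh $2/\sqrt{1+\nu_{ij}}$ in the large inner $\xi_{ij}$. By (9) and dominated convergence, it has a finite limit.

The limit is positive, as one sees by setting all small inner entries to zero. Indeed $G(0,\nu)>0$ for all $\nu\ge0$. A small outer cell $(i,1)$ then has entry $a_i$, and $\lim\nu_{i1}>0$ unless $a_i$ is eventually zero. The same holds for the cells $(1,j)$.

Interlacing two convergent sequences with the same limits shows that $\lim\psi$ depends only on those limits. This proves (i).

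For (ii), repeat the computation with $\mu\equiv1$, $\tau=1$ and all integer tables. Then (7) is the total mass of the hypergeometric law $\prod a_i!\prod b_j!/(n!\prod T_{ij}!)$, which is $1$. Restoring $\mu$, $\tau$ and parity multiplies the limit by $A$ per cell and by $\tau^{-1/2}/2$ per inner cell.

Part (iii) follows from (i), because every sequence with $n\to\infty$ has a convergent subsequence. ∎

## Appendix B. Weibull-like properties

### Proof of Lemma 2.1

We have $\mathbb EX^n=2n\theta\int_0^\infty u^{\theta n-1}\mathbb P(X>u^\theta)\,du$. A bounded range of $u$ contributes $O(C^n)$, which is negligible, so we may substitute (2). This gives
$$\mathbb EX^n\sim\frac{2n\theta A}{\sqrt{8\pi\theta}}\,\frac{\Gamma(\theta n+\delta-\frac12)}{\theta^{\theta n+\delta-1/2}},$$
and Stirling's formula concludes. ∎

### Proof of Theorem 2.1

Let $\mathbb P_n$ have density $X^n/\mathbb EX^n$ with respect to $\mathbb P$. Under $\mathbb P_n$, consider $X_n=\sqrt n(\log|X|-\Theta\log n)$. Write $\varphi_v$ for the $\mathcal N(0,v)$ density.

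*(i) Central limit theorem.* If $j$ is even and $j/\sqrt n\to\lambda\in\mathbb R$, then
$$\mathbb E_ne^{jX_n/\sqrt n}=\frac{\mathbb EX^{n+j}}{n^{\Theta j}\,\mathbb EX^n}\sim e^{\Theta[(n+j)\log(1+j/n)-j]}\to e^{\Theta\lambda^2/2}.$$
The moment generating functions are convex and eventually bounded on each compact set, hence equicontinuous there. They therefore converge at every $\lambda$, and $X_n$ converges in law to $\mathcal N(0,\Theta)$.

*(ii) Local limit theorem.* Write $w=e^\rho\omega$ with $\Vert\omega\Vert_{1/\theta}=1$. Under $\mathbb P_n$, the density of $\rho$ given $(\omega,h)$ is proportional to
$$K_\omega(\rho)\exp(n\rho-\theta e^{\rho/\theta}),\qquad K_\omega(\rho)=e^{H\rho}\prod_if(e^\rho|\omega_i|).$$
The function $\rho\mapsto\log f(e^\rho)$ is uniformly continuous on $\mathbb R$. So the functions $\log K_\omega$ have a common modulus of continuity. In particular, $|\log K_\omega(\rho)-\log K_\omega(\rho')|\le C(1+|\rho-\rho'|)$.

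The conditional density of $\xi_n=\sqrt n(\rho-\theta\log n)$ at $y$ is proportional to
$$\frac{K_\omega(\theta\log n+y/\sqrt n)}{K_\omega(\theta\log n)}\,e^{-\theta n(e^v-1-v)},\qquad v=\frac y{\theta\sqrt n}.$$
This tends to $e^{-y^2/(2\theta)}$, locally uniformly in $y$ and uniformly in $\omega$. It is at most $Ce^{-|y|}$ for large $n$, because $e^v-1-v\ge c\min(v^2,|v|)$. So the conditional density tends to $\varphi_\theta$ uniformly in $(y,\omega)$.

Now $X_n=\xi_n+\zeta_n$, where $\zeta_n$ is a function of $(\omega,h)$. Hence $X_n$ has a density satisfying
$$p_n(y)=\mathbb E_n\varphi_\theta(y-\zeta_n)+o(1)$$
uniformly in $y$. The first term is bounded and Lipschitz, uniformly in $n$. Together with (i), this shows that the $p_n$ are eventually uniformly bounded and tend to $\varphi_\Theta$ locally uniformly.

*(iii) Tail.* Given $u\to\infty$, choose $n$ with $|n-u|\le1$. Then $y_0=\Theta\sqrt n\log(u/n)\to0$, and
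$$\mathbb P(|X|>u^\Theta)=\frac{\mathbb EX^n}{u^{\Theta n}}\int_0^\infty e^{-\sqrt ny}p_n(y_0+y)\,dy\sim\frac{\mathbb EX^n}{u^{\Theta n}\sqrt{2\pi\Theta n}}.$$
Since $n\log(n/u)-n=-u+O(1/u)$ and $X$ is symmetric, the claim follows. ∎

### Proof of Proposition 2.1

We may delete the zero coordinates and assume that $x_i>0$ and $\Vert\mathbf x\Vert_q=1$. Write $\mathbb EW^k=(k/e)^{\theta k}\mu(k)$ for even $k$, so that $\mu(k)\sim Ak^\delta$. With $\tau=1-\theta$, the multinomial formula and (5) give
$$\frac{\mathbb EY^n}{(n/e)^{\theta n}}=\sum_{a\in\mathcal A_n^d}\frac{s(n)}{\prod_is(a_i)}\,e^{\tau S(a)}\prod_i\mu(a_i)x_i^{a_i}.$$

*Case $\theta<1$.* Put $p_i=x_i^q$. Then $e^{\tau S(a)}\prod x_i^{a_i}=e^{-\tau\sum D(a_i,np_i)}$. Apply Lemma A.1(ii), noting that $\mu(a_i)\sim A(np_i)^\delta$ uniformly when $\Vert a-np\Vert_\infty\le n^{2/3}$.

*Case $\theta>1$.* Each term is at most $C\mu(n)(1+k(a))^Ce^{\tau S(a)}$. By Lemma A.1(i), only the terms with $k(a)=0$ matter. Their sum is $\mu(n)\sum_ix_i^n\sim r\mu(n)$.

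*Case $\theta=1$.* For even $k$, let $\omega(k)=\mathbb EW^k/k!\sim A(2\pi)^{-1/2}k^{\delta-1/2}$. Then $\mathbb EY^n/n!$ is the convolution of the sequences $\omega(k)x_i^k$. We first convolve the $r$ sequences with $x_i=1$.

If $\delta>-\frac12$, a Riemann sum for the Dirichlet integral gives
$$s(n)\,\omega^{*r}(n)\sim A^rB_r(\delta)\,n^{r\delta+(r-1)/2}.$$

If $\delta\le-\frac12$, let $\Omega(n)=\sum_{k\le n}\omega(k)$. This tends to $\mathbb Ee^W$ when $\delta<-\frac12$, and is equivalent to $A(8\pi)^{-1/2}\log n$ when $\delta=-\frac12$. In both cases $\Omega$ varies slowly, $n\omega(n)=o(\Omega(n))$, and the partial sums of $\omega^{*j}$ are equivalent to $\Omega^j$.

We claim that $\omega^{*j}\sim j\omega\Omega^{j-1}$, by induction on $j$. In $\omega*\omega^{*j}(n)$, the two ranges where one index is at most $\varepsilon n$ give $\Omega\omega^{*j}+\omega\Omega^j$, up to a factor $1+O(\varepsilon)+o(1)$. The remaining range gives $O_\varepsilon(n\omega(n)\omega^{*j}(n))$, which is negligible. This proves the claim.

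Finally, the sequences with $x_i<1$ decay geometrically. By dominated convergence, convolving with one of them multiplies the equivalent by its sum, which is $\mathbb Ee^{x_iW}$. ∎

## Appendix C. Bayesian neural network properties

### Proof of Theorem 3.1

*(i) Upper bound.* Let $\mathcal E_\ell=\sum_{i,j}R_\ell(|w_{ij}^{(\ell)}|)$. By hypothesis, each summand has finite exponential moments of all orders less than $1$. Independence and Markov's inequality give
$$\mathbb P\Big(\sum_\ell\mathcal E_\ell>u\Big)\le e^{-(1+o(1))u}.$$
We work on the complementary event and put $s_\ell=\mathcal E_\ell/u$, so that $\sum s_\ell\le1$. The monotone functions $s\mapsto R_\ell^{-1}(su)/R_\ell^{-1}(u)$ converge to $s^{\theta_\ell}$ uniformly on $[0,1]$. So the entrywise (quasi-)norms satisfy
$$\Vert w^{(\ell)}\Vert_{\beta_\ell}\le(s_\ell^{\theta_\ell}+o(1))R_\ell^{-1}(u)$$
uniformly on this event.

Let $1/q_\ell=(1-\theta_\ell)_+$, and note that $(1/q_{\ell+1}-\theta_\ell)_+=(\Delta_\ell)_+$. For any $\varepsilon>0$ we have $|\phi(z)|\le(1+\varepsilon)|z|+C_\varepsilon$. Hölder's inequality and the comparison of $\ell_p$ norms give
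$$\Vert g^{(\ell)}\Vert_{\beta_\ell}\le\Vert w^{(\ell)}\Vert_{\beta_\ell}\Vert h^{(\ell-1)}\Vert_{q_\ell},\qquad\Vert h^{(\ell)}\Vert_{q_{\ell+1}}\le(1+\varepsilon)H_\ell^{(\Delta_\ell)_+}\Vert g^{(\ell)}\Vert_{\beta_\ell}+C'_\varepsilon.$$
Iterate these bounds and use $\prod s_\ell^{\theta_\ell}\le\prod(\theta_\ell/\Theta)^{\theta_\ell}$. This yields $|g|\le((1+\varepsilon)^L+o(1))R^{-1}(u)$. Since $R$ is regularly varying and $\varepsilon$ is arbitrary, the bound follows.

*(ii) Lower bound.* Let $N_\ell=H_\ell$ in dense layers and $N_\ell=1$ otherwise. Call the first $N_\ell$ units of layer $\ell\ge1$ *selected*. Choose $y$ with $\Vert y\Vert_{\beta_1}=1$, $x_iy_i\ge0$ and $\langle\mathbf x,y\rangle=\Vert\mathbf x\Vert_q$. Define target weights by
$$\bar w_{ij}^{(1)}=y_iN_1^{-\theta_1}\quad(j\text{ selected}),\qquad\bar w_{ij}^{(\ell)}=(N_{\ell-1}N_\ell)^{-\theta_\ell}\quad(\ell\ge2,\ i,j\text{ selected}),$$
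and by zero elsewhere. Then $\Vert\bar w^{(\ell)}\Vert_{\beta_\ell}=1$.

Put $\rho_\ell=R_\ell^{-1}(\theta_\ell u/\Theta)$ and fix a large constant $K$. Consider the event that $w_{ij}^{(\ell)}/\bar w_{ij}^{(\ell)}>\rho_\ell$ for all nonzero targets, and $|w_{ij}^{(\ell)}|\le K$ for all other weights. Its probability is at least
$$c\exp\Big(-(1+o(1))\sum_\ell R_\ell(\rho_\ell)\Big)=e^{-(1+o(1))u}.$$

On this event, the selected post-activations of layer $1$ are at least $(1-o(1))N_1^{-\theta_1}\Vert\mathbf x\Vert_q\rho_1$, and the others are bounded. Suppose that the selected post-activations of layer $\ell-1$ tend to $+\infty$, with sum $\Sigma$, and that the others are $O(\Sigma)$. Then the unselected units of layer $\ell$ are $O(\Sigma)$. The selected ones, before and after activation, are at least
$$(1-o(1))(N_{\ell-1}N_\ell)^{-\theta_\ell}\rho_\ell\,\Sigma.$$
These estimates are uniform on the event, and they propagate the induction hypothesis. Hence
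$$g\ge(1-o(1))\,\Vert\mathbf x\Vert_q\prod_{\ell<L}N_\ell^{\Delta_\ell}\prod_\ell\rho_\ell=(1-o(1))R^{-1}(u).$$
This proves the bound for the right tail. For the left tail, change the signs of the weights in layer $L$. ∎

### Proof of Theorem 3.2

Steps 1 to 4 prove the moment asymptotics
$$\mathbb E(g/M)^n\sim A_*n^\kappa(\log n)^{m+m_1}(n/e)^{\Theta n},\tag{10}$$
and Step 5 deduces (3).

**Step 1: a formula for the moments.** The variables $g_j^{(1)}/\Vert\mathbf x\Vert_q$ are iid and symmetric. Regarding them as the first-layer weights, we may assume that $H_0=1$ and $\mathbf x=1$.

Write the even moments of a weight of layer $\ell$ as $(k/e)^{\theta_\ell k}\mu_\ell(k)$. By Lemma 2.1 and Proposition 2.1, $\mu_\ell(k)\sim A_\ell k^{\delta_\ell}$, with an extra factor $(\log k)^{m_1}$ when $\ell=1$. Note that $m_1=0$ unless $\tau_1=0$. Let $Q_\ell$ be the kernel (7) built from $\mu_\ell$ and $\tau_\ell$.

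Put $\chi_0=1$ and $\chi_k=(1+\alpha^k)/2$ for even $k\ge2$. Then $\frac12\le\chi_k\le1$ and $\chi_k\to\chi$. Given $h^{(\ell-1)}$, the $g_j^{(\ell)}$ are independent and symmetric. So for $b\in\mathcal A_n^{H_\ell}$,
$$\mathbb E\Big[\prod_j(h_j^{(\ell)})^{b_j}\,\Big|\,h^{(\ell-1)}\Big]=\Big(\prod_j\chi_{b_j}b_j!\Big)\sum_T\prod_{i,j}\frac{\mathbb E(w_{ij}^{(\ell)})^{T_{ij}}}{T_{ij}!}\prod_i(h_i^{(\ell-1)})^{a_i}.$$
Here $T$ runs over even tables with column sums $b$, and $a$ is the vector of row sums of $T$. The same identity holds for pre-activations without the factors $\chi_{b_j}$. By (5), the coefficient attached to $T$ is
$$(n/e)^{\theta_\ell n}\,e^{\tau_\ell S(a)-\theta_\ell S(b)-\tau_\ell I(T)}\prod_j\chi_{b_j}s(b_j)\prod_{i,j}\frac{\mu_\ell(T_{ij})}{s(T_{ij})}.$$
Iterate from layer $L$ down to layer $1$, and use $\tau_{\ell+1}-\theta_\ell=\Delta_\ell$. We obtain $\mathbb Eg^n=(n/e)^{\Theta n}Z_n$, where
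$$Z_n=\sum_{\mathbf a}P(\mathbf a)\prod_{\ell=1}^{L-1}V_\ell(a^\ell),\qquad P(\mathbf a)=\prod_{\ell=1}^LQ_\ell(a^{\ell-1},a^\ell),\qquad V_\ell(a)=s(n)\,e^{\Delta_\ell S(a)}\prod_j\frac{\chi_{a_j}}{s(a_j)}.$$
The sum runs over $a^\ell\in\mathcal A_n^{H_\ell}$, with $a^0=a^L=(n)$. We call $a_j^\ell$ the *load* of unit $j$ in layer $\ell$.

**Step 2: sparse and dense layers.** In a sparse layer, call $a$ *typical* if $k(a)=0$. Put $\bar a^\ell=(n,0,\dots,0)$ and
$$r_\ell(a)=(1+k(a))^Ce^{\epsilon_\ell S(a)},\qquad\epsilon_\ell=\tfrac12(\theta_\ell-1)_++\tfrac12(\theta_{\ell+1}-1)_+<-\Delta_\ell.$$
In a dense layer, call $a$ *typical* if $|a_j-n/H_\ell|\le n^{2/3}$ for all $j$. Fix a typical $\bar a^\ell$, and put $r_\ell=1$ on typical vectors and $r_\ell=n^C$ on the others.

Let $\bar{\mathbf a}$ be obtained from $\mathbf a$ by replacing each non-critical $a^\ell$ with $\bar a^\ell$. For $C$ large enough,
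$$P(\mathbf a)\le C\,P(\bar{\mathbf a})\prod_{\ell\text{ non-critical}}r_\ell(a^\ell).\tag{11}$$
We check this factor by factor.

- If $\tau_\ell\le0$, each of the layers $\ell-1$ and $\ell$ is sparse or is an end layer ($0$ or $L$), and Lemma A.2 applies.
- If $\tau_\ell>0$, then $Q_\ell\asymp\prod(1+\nu_{ij})^{\delta_\ell}$ by Lemma A.3(iii). In a sparse layer the largest load is comparable to $n$, and the other loads give $\nu_{ij}\le k(a)$. In a dense layer typical loads are comparable to those of $\bar a^\ell$, and in any case $0\le\nu_{ij}\le n$.

Moreover, $P(\mathbf a)/P(\bar{\mathbf a})\to1$ uniformly over configurations whose non-critical layers are all typical. Indeed, only factors with $\tau_\ell>0$ can differ. From any sequence of such configurations, extract a subsequence along which all pairs of consecutive layers are convergent. The limits are the same for $\mathbf a$ and $\bar{\mathbf a}$, and the ratios of corresponding factors $1+\nu_{ij}$ tend to $1$. Lemma A.3(i) gives the claim.

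In a dense layer, $S(a)=n\log H_\ell-\sum_jD(a_j,n/H_\ell)$. So Lemma A.1 gives
$$\sum_{a\text{ typical}}V_\ell(a)\sim v_\ell:=\begin{cases}\chi H_\ell&\text{(sparse)},\\ \chi^{H_\ell}(4\Delta_\ell)^{-(H_\ell-1)/2}H_\ell^{\Delta_\ell n}&\text{(dense)},\end{cases}\qquad\sum_{a\text{ atypical}}V_\ell(a)r_\ell(a)=o(v_\ell).$$
All terms are positive, and $r_\ell=1$ on typical vectors. With (11), we conclude that
$$Z_n\sim Z_n'\prod_{\ell\text{ non-critical}}v_\ell,\qquad Z_n'=\sum_{(a^\ell)_{\ell\text{ critical}}}P(\bar{\mathbf a})\prod_{\ell\text{ critical}}V_\ell(a^\ell).\tag{12}$$
The factors $H_\ell^{\Delta_\ell n}$ account for $M^n$ in (10). It remains to show that $Z_n'/(n^\kappa(\log n)^{m+m_1})$ has a limit in $(0,\infty)$.

**Step 3: critical layers.**

*(a) Rewriting the summand.* Delete the units of load zero in the sparse layers. In each critical layer, call the first unit of largest load the *leader* and the other units *free*. There are $U=\sum_{\ell\text{ critical}}(H_\ell-1)$ free units, and their loads determine the configuration. Every non-free unit of the network has load at least $cn$.

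A free unit $v$ is called even or odd according to the index of its layer. If its load is $a_v$, put
$$z_v=\log(1+a_v)\quad(v\text{ even}),\qquad z_v=\log n-\log(1+a_v)\quad(v\text{ odd}).$$
At a level $z\in[0,\log n]$, declare *active* all non-free units, the even free units with $z<z_v$, and the odd free units with $z>z_v$. The numbers of active units in the layers form a profile $N(z)$.

A free unit $v$ is active on a set of levels of length $\log(1+a_v)$. Two units $v,v'$ in consecutive layers are both active on a set of length $\log\Xi$, where
$$\Xi=n,\qquad\Xi=1+a_v,\qquad\text{or}\qquad\Xi=\max\{1,(1+a_v)(1+a_{v'})/n\},$$
according as neither unit, only $v$, or both are free. In all three cases $\Xi\asymp1+a_va_{v'}/n$.

In a critical layer, $V_\ell\asymp\prod(1+a_v)^{-1/2}$, the product being over its free units. For the kernels, use Lemma A.3 when $\tau_\ell>0$, and $Q_\ell=\mu_\ell(n)$ when $\tau_\ell\le0$. The summand of $Z_n'$ then equals
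$$(\log n)^{m_1}\,\Psi\,\exp\Big(\int_0^{\log n}F(N(z))\,dz\Big)\prod_{v\text{ free}}\frac1{1+a_v},\qquad c\le\Psi\le C.\tag{13}$$
The factor $\Psi$ is a product of functions $\psi$, of convergent sequences in $n$, and of powers of the elementary ratios just described. By Lemma A.3(i), it has the following property.

> (★) Fix the leaders. If all $a_v$, all $a_v/n$, and all $a_va_{v'}/n$ for consecutive layers converge in $[0,\infty]$, then $\Psi$ converges to a limit determined by these limits.

*(b) Order of magnitude.* Split the configurations into finitely many *classes*, according to the leaders and to the order of the $z_v$. Ties are broken by a fixed numbering of the units.

In a class, the $z_v$ cut $[0,\log n]$ into gaps of lengths $y_0,\dots,y_U\ge0$. Passing a point $z_v$ switches one odd unit on or one even unit off. The class therefore determines a maximal chain of profiles $N^0\prec\dots\prec N^U$, and every maximal chain arises from some class. The exponential in (13) equals
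$$n^\kappa\exp\Big(-\sum_k(\kappa-F(N^k))\,y_k\Big).$$
Let $J=\{k:F(N^k)=\kappa\}$. Then $|J|\le m+1$, with equality for some class.

Give each configuration the mass $\prod_{v\text{ free}}(1+a_v)^{-1}$. A unit cube in the variables $z_v$ has bounded mass. Hence the contribution of a class to $Z_n'/(n^\kappa(\log n)^{m_1})$ is at most
$$C\sum_y\exp\Big(-c\sum_{k\notin J}y_k\Big),$$
where $y$ now runs over nonnegative integer vectors with $|\sum_ky_k-\log n|\le U+1$. This is $o((\log n)^m)$ if $|J|\le m$, and $O((\log n)^m)$ if $|J|=m+1$.

Consider a class with $|J|=m+1$. By the same bound, we may restrict its sum to
$$y_k\le K\quad(k\notin J),\qquad y_k\ge\sqrt{\log n}\quad(k\in J),\tag{14}$$
at a cost of at most $(Ce^{-cK}+o(1))(\log n)^m$.

*(c) Existence of the limit.* Fix $K$. The $m+1$ long gaps split the free units into $m+2$ clusters, of which the first and last may be empty. Introduce the following coordinates.

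- In the first cluster, $\zeta_v=z_v$.
- In the last cluster, $\zeta_v=z_v-\log n$.
- In the $i$-th intermediate cluster, the lowest point is $\lambda_i\log n$, and the other points have $\zeta_v=z_v-\lambda_i\log n$.

Then $|\zeta_v|\le UK$, and $\lambda$ fills out the simplex $0<\lambda_1<\dots<\lambda_m<1$ as $n\to\infty$.

The even units of the first cluster and the odd units of the last have bounded loads. Their $\zeta_v$ range over a finite set independent of $n$. Every other free unit has $1+a_v\ge e^{\sqrt{\log n}}$, and its $z_v$ ranges over a grid of local mesh $(2+o(1))/(1+a_v)$. Thus the mass divided by $(\log n)^m$ converges weakly, in the coordinates $(\zeta,\lambda)$. The limit is a finite discrete measure in the former coordinates, times a multiple of Lebesgue measure in the rest.

Suppose that $\zeta$ converges along a sequence of configurations. Then all $a_v$ and $a_v/n$ converge, and so does $a_va_{v'}/n$ when one of the two units is not free. For free units $v$ even and $v'$ odd,
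$$a_va_{v'}/n=e^{z_v-z_{v'}}-(1+a_v+a_{v'})/n.$$
Here $z_v-z_{v'}$ converges within a cluster, and tends to $\pm\infty$ between clusters. All these limits depend only on $\lim\zeta$. By (★), $\Psi$ converges to a function of $\lim\zeta$, whatever the behavior of $\lambda$. The factor $\exp(-\sum_k(\kappa-F(N^k))y_k)$ is a continuous function of $\zeta$.

The remaining constraints are the order within clusters, the bounds $y_k\le K$, and the maximality of the leaders. Each of them either involves only discrete coordinates and does not depend on $n$, or has a boundary of limit measure zero.

The restricted sum divided by $(\log n)^m$ is therefore a Riemann sum with bounded integrand, and it converges. Let $K\to\infty$ and sum over the classes. This shows that $Z_n'/(n^\kappa(\log n)^{m+m_1})$ has a finite limit.

*(d) Positivity.* Take a class with $|J|=m+1$, and take $K_0$ with $e^{K_0}>\max_\ell H_\ell$. Require $y_k\in[K_0,K_0+2]$ for $k\notin J$, and $y_k\ge\sqrt{\log n}$ for $k\in J$. For large $n$, all free loads are then below $ne^{-K_0}$, so the leaders are automatically maximal.

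For each free unit, every interval of length $2$ in $[0,\log n]$ has mass bounded below. Choosing the points one after another within each cluster, we see that these configurations have mass at least $c(\log n)^m$. By (13), the limit is positive. This proves (10).

**Step 4: the constant.** Suppose that the full profile $N$ is the only maximizer. Under (14), all units are active on the single long gap, so all loads are at least $c_Kn$. We may therefore compute $Z_n'$ by restricting to loads at least $\varepsilon n$, and then letting $\varepsilon\to0$.

On this range, Lemma A.3(ii) gives, uniformly,
$$Q_\ell(a,b)\sim A_\ell^{N_{\ell-1}N_\ell}(4\tau_\ell)^{-(N_{\ell-1}-1)(N_\ell-1)/2}\,n^{\delta_\ell N_{\ell-1}N_\ell}\prod_i\Big(\frac{a_i}n\Big)^{\delta_\ell N_\ell}\prod_j\Big(\frac{b_j}n\Big)^{\delta_\ell N_{\ell-1}}.$$
When $\tau_\ell\le0$, the same formula holds because $Q_\ell=\mu_\ell(n)$, with the extra factor $(\log n)^{m_1}$ if $\ell=1$.

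The sum now factorizes over the layers, each unit of layer $\ell$ carrying the factor $(a_j^\ell/n)^{\eta_\ell}$. A dense layer contributes $H_\ell^{-H_\ell\eta_\ell}$. A critical layer of width $H\ge2$ contributes, as $\varepsilon\to0$,
$$\chi^H(2\pi n)^{-(H-1)/2}\Big(\frac n2\Big)^{H-1}\int_{\rm simplex}\prod_{j=1}^Hp_j^{\eta_\ell-1/2}\,dp=\chi^HB_H(\eta_\ell)\,n^{(H-1)/2}.$$
The integral converges because $\eta_\ell+\frac12>0$: this number is the decrease of $F$ when $N_\ell$ is lowered by one. A critical layer of width one contributes $\chi$. Combining these factors with (12) gives (4).

**Step 5: from moments to tails.** Return to the original network. Let $\overline G$ be the survival function of a weight in layer $L$. It is continuous and positive, and $\overline G(0)=\frac12$.

Fix $\varepsilon\in(0,1)$. There is a symmetric law with a continuous positive density whose survival function $\overline G_\varepsilon$ satisfies
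$$1-\varepsilon\le\overline G/\overline G_\varepsilon\le1+\varepsilon\quad\text{on }\mathbb R,$$
and is given exactly by the right side of (2) for large arguments. To construct it, use that expression beyond a large point $t_0$. On $[0,t_0]$, approximate $\overline G$ in ratio by a $C^1$ function with negative derivative that equals $\frac12$ at $0$ and joins the expression smoothly at $t_0$. Then extend by symmetry.

Let $g_\varepsilon$ be the unit obtained by using this law in layer $L$. It satisfies (10) with the same $M$, $\kappa$, $m$ and $m_1$, and with some constant $A_{*,\varepsilon}$. Theorem 2.1 applies to $g_\varepsilon/M$, so (3) holds for $g_\varepsilon$ with this constant.

Given all the other weights, the event $\{g>t\}$ is a half-line, the empty set or the whole line in any one weight of layer $L$. Replace these $H=H_{L-1}$ weights one at a time. This gives, for all $t$,
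$$(1-\varepsilon)^H\,\mathbb P(g_\varepsilon>t)\le\mathbb P(g>t)\le(1+\varepsilon)^H\,\mathbb P(g_\varepsilon>t).$$
Integrating gives the same bounds for the even moments, and hence $(1-\varepsilon)^H\le A_*/A_{*,\varepsilon}\le(1+\varepsilon)^H$. Letting $t\to\infty$ and then $\varepsilon\to0$ proves (3). ∎
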